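# A Short Proof that Finding Second-Order Stationary Points is PLS-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontogiannis, Pollatos, Kanellopoulos, Mertikopoulos, Pagourtzis and Panageas proved that computing an approximate second-order stationary point (SOSP) of a bounded function with Lipschitz gradient and Hessian is PLS-complete. Their hardness result holds in the plane, and already for first-order stationary points. We give a short proof of all these statements. For hardness, we interpolate integer heights so that the gradient is the same at every grid point. A single sign observation then replaces the classification of interpolation cells and the polynomial inequalities of the earlier proof. For membership, we minimize a penalized potential over a lattice and read a direction of negative curvature off an integer adjugate matrix.

## 1 Introduction

**Background and motivation.** Algorithms for the non-convex problem

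$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x) \tag{Opt}$$

usually settle for a point with small gradient, called a first-order stationary point (FOSP). An SOSP must also have no significantly negative curvature. Hollender and Zampetakis [4] showed that finding an FOSP is PLS-complete. Kontogiannis et al. [8] showed the same for SOSPs of functions with Lipschitz Hessian.

Both hardness proofs follow the method of Fearnley, Goldberg, Hollender and Savani [3]. Values and gradient directions are prescribed on a grid and interpolated by polynomials. Each kind of cell is then checked for unwanted stationary points. The layout and the checks account for most of the length of these proofs, which suggests a question:

*Can the grid be designed so that the cells need no separate analysis?*

**Our contributions in the context of related work.** It can. We give new proofs of the two theorems of [8].

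**Theorem** (Informal version of Theorem 1)**.** *Finding an approximate SOSP is in PLS, with the dimension part of the input.*

**Theorem** (Informal version of Theorems 2 and 3)**.** *For functions on $\mathbb R^2$ that are bounded and have Lipschitz gradient and Hessian, finding an approximate SOSP is PLS-hard. So is finding an approximate FOSP.*

We also recover the $\Omega(1/\varepsilon)$ query lower bound of [8]. The only hardness result that we import is the PLS-completeness of the discrete problem Iter, from which [8] also starts.

| Step | Proof in [8] | This proof |
|---|---|---|
| Values in a tile | five families of affine functions | two consecutive integers |
| Gradients on the grid | assigned region by region | all equal |
| Excluding stationary points | four groups of cells up to five symmetries, with polynomial inequalities for each group | the sign of one derivative |
| Bounding the search space | valid and invalid points, with an invariance lemma | a norm added to the potential |
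| Negative curvature | an eigenvector step, then rounding | an integer vector of minors |

Table 1: The two proofs compared.

**Technical overview.** Take integer heights $h$ on $\mathbb Z^2$. Interpolate them bilinearly, after passing each coordinate through a smooth increasing step, and subtract $\delta(x+y)$. If $h$ does not rise along either horizontal side of a cell, the resulting function has $\partial_x f\le-\delta$ throughout that cell. The same holds vertically. So a stationary point can only lie in a cell where $h$ rises in both directions.

What remains is combinatorial. For $f$ to be bounded, $h$ must grow like $\delta(i+j)$, so we start with a staircase of flat terraces. It rises in both directions only at the corners of the terraces. At each corner we attach a drawing of the Iter instance, as a trench of depth one or a ridge of height one. This moves the offending cell to the solutions of Iter.

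For membership, a local minimum of the penalized potential is no worse than the origin, and so lies far from the boundary of the search box. Comparing it with its neighbors in opposite directions gives both stationarity conditions.

**Further related work.** Several ingredients come from earlier work.

- Drawing Iter along rows and columns, and letting paths merge where they would cross, is the idea of the PLS labyrinth of [3]. Hubáček and Yogev [5] gave an earlier embedding of local search in the plane.
- The periodic layout, with one copy of the instance for the minima and a half-turned copy for the maxima, is from [4].
- The quintic step is a standard Hermite basis polynomial. It also occurs in the interpolants of [7, 8].
- Combining coordinate moves with a curvature move is from [8]. Our penalty is that of Ekeland's variational principle [2], and it does the job of the valid points of [4, 8].

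Kontogiannis, Panageas and Pollatos [7] recently proved PLS-completeness for constrained SOSPs. Their planar hardness proof again uses biquintic interpolation, with more groups of cells. For recent query bounds, see [11, 12]. We know of no earlier proof of Theorem 2 or 3 that avoids a classification of cells.

## 2 Preliminaries

We write $[\![a,b]\!]$ for the integers from $a$ to $b$, $e_i$ for the standard basis vectors, and $\chi_S$ for the indicator of a set $S$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

**2.1. Assumptions and definitions.** As in [8], $\mathcal F(B,L,\rho)$ is the class of twice differentiable $f\colon\mathbb R^d\to\mathbb R$ such that $|f|\le B$, $\nabla f$ is $L$-Lipschitz, and $\nabla^2 f$ is $\rho$-Lipschitz. For such $f$, the Hessian has its eigenvalues in $[-L,L]$, and the usual Taylor bounds hold (see, e.g., [10]):

$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le \tfrac L2\|u\|^2, \tag{1}$$

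$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle-\tfrac12u^\top\nabla^2f(x)u|\le\tfrac\rho6\|u\|^3. \tag{2}$$

**Definition 1.** A point $x$ is an *$\varepsilon$-FOSP* if $\|\nabla f(x)\|\le\varepsilon$. It is an *$\varepsilon$-SOSP* if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}$.

We use the white-box model of [8]. The parameters are rationals in binary, and $d$ is at most the input length. Polynomial-time Turing machines evaluate $f$, $\nabla f$ and $\nabla^2f$ at rational points. Section 3 only needs evaluation to a requested number of bits, while the machines built in Section 4 are exact. The condition $f\in\mathcal F(B,L,\rho)$ is a promise. Appendix A treats the version in which a violation of it is an admissible output.

**2.2. Notions from complexity theory.** A search problem is in PLS [6] if it reduces in polynomial time to LocalOpt.

> **Problem 1: LocalOpt**
>
> **Require:** circuits $N,P$ from $[\![0,2^n-1]\!]$ to itself.
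>
> **Find:** $v$ with $P(N(v))\ge P(v)$.

The next problem is PLS-complete [9]. We number its nodes from $0$.

> **Problem 2: Iter**
>
> **Require:** a circuit $C$ from $[\![0,2^n-1]\!]$ to itself, with $C(0)>0$.
>
> **Find:** $v$ with $C(v)<v$, or $v$ with $C(v)>v$ and $C(C(v))=C(v)$.

> **Problem 3: SOSP**
>
> **Require:** $\varepsilon,B,L,\rho>0$, and machines for $f\in\mathcal F(B,L,\rho)$, $\nabla f$ and $\nabla^2f$.
>
> **Find:** an $\varepsilon$-SOSP of $f$.

We use two facts from linear algebra. A symmetric matrix whose leading principal minors are all positive is positive definite (Sylvester's criterion). Determinants of integer matrices can be computed in polynomial time [1].

## 3 PLS-membership of Finding ε-SOSPs

**Theorem 1** (Membership)**.** *SOSP is in PLS.*

**3.1. Main component of the proof of Theorem 1.** Set

$$m=\lceil 3d\max\{1/\rho,1/\varepsilon\}\rceil,\qquad Z=\lceil mL+3d\rceil^d .$$

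Both integers have polynomial bit length, and $3d/m\le\sqrt{\rho\varepsilon}$.

**Lemma 1** (Integer curvature direction)**.** *Given a rational point $x$, one can compute in polynomial time a nonzero $z=z(x)\in\mathbb Z^d$ with $\|z\|\le Z$ such that*

$$\lambda_{\min}(\nabla^2f(x))<-\sqrt{\rho\varepsilon}\quad\Longrightarrow\quad z^\top\nabla^2f(x)\,z\le-\|z\|^2/m .$$

*Proof.* Let $H=\nabla^2f(x)$. Compute a symmetric integer matrix $A$ whose entries are within $1$ of those of $mH+2dI$. The error has operator norm at most $d$, so

$$mH+dI\preceq A\preceq mH+3dI .$$

Let $A_k$ be the leading $k\times k$ block of $A$, with $\det A_0=1$. If every $\det A_k$ is positive, then $A\succ0$. Hence $\lambda_{\min}(H)>-3d/m\ge-\sqrt{\rho\varepsilon}$, and we may return $e_1$.

Otherwise take the least $k$ with $\det A_k\le0$. Let $z$ be the last column of the adjugate $\operatorname{adj}A_k$, padded with zeros. Then $z_k=\det A_{k-1}>0$, and the identity $A_k\operatorname{adj}A_k=(\det A_k)I$ gives

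$$z^\top Az=\det A_{k-1}\cdot\det A_k\le0 .$$

Therefore $m\,z^\top Hz\le-d\|z\|^2\le-\|z\|^2$. Each eigenvalue of the symmetric matrix $\operatorname{adj}A_k$ is a product of $k-1$ eigenvalues of $A_k$. These have absolute value at most $mL+3d$, so $\|z\|\le Z$. ∎

**3.2. Proof of Theorem 1.** Let $\gamma$ be the largest power of $1/2$ with

$$\gamma(3+L)\le\varepsilon/d\qquad\text{and}\qquad\gamma(6+\rho Z)<1/m .$$

Let $R=\lceil2B/\gamma^3\rceil+2$ and $V=[\![-R-Z,R+Z]\!]^d$. For $a\in V$, compute by a fixed rule an integer $F(a)$ within $1$ of $f(\gamma a)/\gamma^3$. The potential is

$$P(a)=F(a)+\|a\|_\infty .$$

The neighbor $N(a)$ is a point of least potential among those of the candidates

$$0,\qquad a\pm e_1,\ \dots,\ a\pm e_d,\qquad a\pm z(\gamma a)$$

that lie in $V$. All these numbers have polynomial bit length, and $N$ and $P$ take polynomial time. We obtain a LocalOpt instance by encoding $V$ in binary, reading unused strings as the origin, and shifting $P$ to be nonnegative.

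Suppose that $P(N(a))\ge P(a)$, and put $x=\gamma a$ and $z=z(x)$. Since $P(a)\le P(0)$, we have $\|a\|_\infty\le F(0)-F(a)\le R$. Thus every candidate lies in $V$. For each $u\in\{\pm e_1,\dots,\pm e_d,\pm z\}$ we therefore have $P(a+u)\ge P(a)$. As $\|u\|\ge1$, this gives

$$f(x+\gamma u)-f(x)\ge-\gamma^3(\|u\|+2)\ge-3\gamma^3\|u\|^2 . \tag{3}$$

For $u=\pm e_i$, inequalities (1) and (3) give $|\partial_if(x)|\le3\gamma^2+L\gamma/2\le\varepsilon/d$. Hence $\|\nabla f(x)\|\le\varepsilon$.

Next, add (3) for $u=z$ and $u=-z$, and apply (2). The gradient terms cancel, leaving

$$z^\top\nabla^2f(x)\,z\ge-\gamma\left(6+\tfrac\rho3\|z\|\right)\|z\|^2>-\|z\|^2/m .$$

By Lemma 1, $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}$. So $x$ is an $\varepsilon$-SOSP. ∎

## 4 PLS-hardness of Finding ε-SOSPs

**Theorem 2** (Hardness)**.** *SOSP is PLS-hard in every fixed dimension $d\ge2$.*

Like [8], we prove hardness for a problem that has the same inputs and asks for less.

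> **Problem 4: Hessian-FOSP**
>
> **Require:** an input to SOSP.
>
> **Find:** an $\varepsilon$-FOSP of $f$.

**Theorem 3.** *Hessian-FOSP is PLS-hard in every fixed dimension $d\ge2$, even for $(B,L,\rho)=(3,16,170)$.*

**4.1. Main components of the proof of Theorem 3.** Fix an Iter instance $C$, and set

$$K=2^n,\qquad M=4K-1,\qquad\delta=\frac1{2M},\qquad\mathbf 1=(1,1).$$

A *cell* is a square $[i,i+1]\times[j,j+1]$ with $i,j\in\mathbb Z$. We direct its sides rightward and upward.

**Definition 2** (Bad cells)**.** A cell is *bad* for $h\colon\mathbb Z^2\to\mathbb Z$ if $h$ strictly increases along at least one of its horizontal sides and at least one of its vertical sides.

**The trench.** Define a directed graph on the integer pairs $(v,w)$ with $0\le v\le w<K$ by

$$(v,w)\to(v,w+1)\quad\text{if } w<C(v),\qquad\qquad(v,w)\to(v+1,w)\quad\text{if } C(v)\le w<C(w).$$

The first condition forces $w+1<K$ and the second forces $v\ne w$, so the arcs stay in the vertex set. The conditions exclude each other, so every vertex has at most one outgoing arc. The origin has one, because $C(0)>0$.

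A *sink* is a vertex with an incoming arc and no outgoing arc. Draw the graph at scale two and attach it to a quadrant:

$$T=\bigcup_{r\to r'}\{2r,\ r+r',\ 2r'\},\qquad Q=\{(i,j)\in\mathbb Z^2: i,j\le0\},\qquad S=Q\cup T .$$

Note that $0\in T\subseteq[\![0,2K-2]\!]^2$.

```
w=7                          *
                             ^
w=6  o > o > o > o > o > o > o
                     ^
w=5              *   o
                 ^   ^
w=4  o > o > o > o   o
         ^       ^
w=3  o > o   o > o
     ^   ^
w=2  o   o
     ^   ^
w=1  o   o
     ^
w=0  o
   v=0   1   2   3   4   5   6
```

Figure 1: The graph for $(C(0),\dots,C(7))=(3,4,2,5,6,5,7,7)$. Each circle, arrow or star is one point of $T$. The stars are the sinks.

**Lemma 2** (Trench)**.** *The lower left corner of any cell that is bad for $-\chi_S$ is $(2v,2w)$ for a sink $(v,w)$. For every sink $(v,w)$, either $v$ or $w$ solves Iter.*

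*Proof.* A side along which $-\chi_S$ increases starts in $S$ and ends outside $S$. A horizontal and a vertical side of a cell share a corner. If $-\chi_S$ increases along both, then either both start at that corner or both end there.

*Suppose both end at $q$.* Then $q\notin S$, while $q-e_1,\,q-e_2\in S$. If one of these two points is in $Q$, the other has a negative coordinate and so is in $Q$ too. This forces $q\in Q$, a contradiction. So both points are in $T$, and we consider the parity of $q$.

- If both coordinates are even, then $q-e_1$ is the midpoint of a drawn arc ending at $q$. So $q\in T$.
- If both are odd, the two points are midpoints of two drawn arcs leaving $q-\mathbf 1$.
- Otherwise one of the two points has two odd coordinates, which no point of $T$ has.

Each alternative is impossible.

*So both sides start at the lower left corner $p$.* Then $p\in S$, while $p+e_1,\,p+e_2\notin S$. This rules out the points of $Q\setminus\{0\}$, as well as the tails and midpoints of drawn arcs. Hence $p$ is twice a sink.

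Finally, let $(v,w)$ be a sink. It has no outgoing arc, so $C(v)\le w$ and $C(w)\le w$. By the latter, row $w$ contains no horizontal arc. The incoming arc therefore comes from $(v,w-1)$, so $v\le w-1<C(v)$. Thus $C(v)=w>v$. If $C(w)=w$, then $v$ is a solution. If $C(w)<w$, then $w$ is one. ∎

**The staircase.** Let

$$h_0(i,j)=\left\lceil\frac{\lceil i/M\rceil+\lceil j/M\rceil}{2}\right\rceil,\qquad\text{so that}\qquad 0\le h_0(i,j)-\delta(i+j)\le\tfrac32 .$$

Let $W=[\![1-2K,2K]\!]^2$. This square has side length $M$ and is preserved by the half-turn $p\mapsto\mathbf 1-p$. The *tiles* are its translates $c+W$, where $c=(aM,bM)$ and $a,b\in\mathbb Z$. Tiles meet only along their boundaries, and the four corners of any cell lie in a common tile.

For $p=(i,j)\in W$, the number $\lceil(aM+i)/M\rceil$ equals $a$ if $i\le0$ and $a+1$ otherwise. The second coordinate behaves in the same way. Hence

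$$h_0(c+p)=\left\lfloor\frac{a+b}2\right\rfloor+1+\begin{cases}-\chi_Q(p)&\text{if $a+b$ is even},\\ \ \ \chi_Q(\mathbf 1-p)&\text{if $a+b$ is odd}.\end{cases} \tag{4}$$

Define $h$ on each tile by the right-hand side of (4), *with $S$ in place of $Q$*. The sets $S$ and $Q$ agree on the boundary of $W$. So $h=h_0$ wherever tiles meet, and $h$ is well defined on $\mathbb Z^2$.

**Lemma 3** (Heights)**.** *The function $h$ has the following properties.*

*(a) $|h(i,j)-\delta(i+j)|\le5/2$, and the corner values of any cell differ by at most $1$.*

*(b) A value of $h$ can be computed in polynomial time with $O(1)$ evaluations of $C$.*

*(c) From any cell that is bad for $h$, a solution of Iter can be computed in polynomial time with one evaluation of $C$.*

*Proof.* (a) We have $|h-h_0|\le1$, and $h$ takes only two consecutive values on each tile.

(b) The tile is found by division. Whether a point lies in $T$ depends on at most four possible arcs, each of which is decided by two values of $C$.

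(c) Translate the tile of the cell to $W$. Up to an additive constant, $h$ becomes $-\chi_S(p)$ or $\chi_S(\mathbf 1-p)$. In the first case the cell is bad for $-\chi_S$. In the second case its image under the half-turn is bad for $-\chi_S$, because both the sign of the function and the direction of each side are reversed. Now apply Lemma 2. ∎

**The interpolation.** Let $s(t)=10t^3-15t^4+6t^5$. Then

$$s(0)=0,\qquad s(1-t)=1-s(t),\qquad s'(t)=30t^2(1-t)^2\ge0 .$$

Put $\beta(t)=s(1-|t|)$ for $|t|\le1$, and $\beta(t)=0$ otherwise. Since $s'$ and $s''$ vanish at $0$ and $1$, the function $\beta$ is $C^2$. So is the locally finite sum

$$f(x,y)=\sum_{(i,j)\in\mathbb Z^2}h(i,j)\,\beta(x-i)\,\beta(y-j)\;-\;\delta(x+y).$$

**Lemma 4** (Interpolation)**.** *We have $\|\nabla f\|\ge\delta$ on every cell that is not bad for $h$. Moreover, $f\in\mathcal F(3,16,170)$.*

*Proof.* Consider the cell $[i,i+1]\times[j,j+1]$, and write $h_{kl}=h(i+k,j+l)$. On this cell,

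$$f(x,y)=\Phi(\sigma,\tau)-\delta(x+y),\qquad\sigma=s(x-i),\quad\tau=s(y-j), \tag{5}$$

where $\sigma,\tau\in[0,1]$ and

$$\Phi(\sigma,\tau)=(1-\sigma)(1-\tau)h_{00}+\sigma(1-\tau)h_{10}+(1-\sigma)\tau h_{01}+\sigma\tau h_{11}.$$

If $h$ increases along neither horizontal side, then

$$\partial_xf=s'(x-i)\big[(1-\tau)(h_{10}-h_{00})+\tau(h_{11}-h_{01})\big]-\delta\ \le\ -\delta .$$

In the same way, $\partial_yf\le-\delta$ if $h$ increases along neither vertical side. This proves the first claim.

Since $\Phi$ is a convex combination of the corner values, Lemma 3(a) gives $|f|\le5/2+2\delta\le3$. It also gives $|\Phi_\sigma|,|\Phi_\tau|\le1$ and $|\Phi_{\sigma\tau}|\le2$, while $\Phi_{\sigma\sigma}=\Phi_{\tau\tau}=0$. On $[0,1]$ we have $|s'|\le2$, $|s''|\le6$ and $|s'''|\le60$.

By (5), the second partial derivatives of $f$ on a cell are therefore at most $8$ in absolute value, and the third at most $60$. So on each cell $\nabla f$ is $16$-Lipschitz, and $\nabla^2f$ is Lipschitz with constant $60\sqrt8<170$. Both are continuous on $\mathbb R^2$, so cutting a segment at the grid lines gives the same bounds globally. ∎

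**4.2. Proof of Theorems 2 and 3.** Given $C$, output the function $f$ above, with $\varepsilon=\delta/2$ and $(B,L,\rho)=(3,16,170)$. By (5) and Lemma 3(b), the function and its first two derivatives can be evaluated exactly at rational points in polynomial time.

By Lemma 4, the promise holds, and any cell containing an $\varepsilon$-FOSP is bad. Lemma 3(c) turns that cell into a solution of Iter. For $d>2$, let $f$ ignore the remaining coordinates. This proves Theorem 3. Theorem 2 follows because every $\varepsilon$-SOSP is an $\varepsilon$-FOSP. ∎

**4.3. Query complexity: lower bound for $d=2$.**

**Corollary 1.** *Every deterministic algorithm that finds $\varepsilon$-FOSPs, or $\varepsilon$-SOSPs, of $1$-Lipschitz functions in $\mathcal F(1,1,1)$ on $\mathbb R^2$ makes $\Omega(1/\varepsilon)$ queries to $(f,\nabla f,\nabla^2f)$ in the worst case.*

*Proof.* By (5), $\|\nabla f\|\le3$. So $f/170$ is $1$-Lipschitz and lies in $\mathcal F(1,1,1)$. For small $\varepsilon$, take the largest $n$ with $\delta/170>\varepsilon$, so that $K=\Theta(1/\varepsilon)$. An algorithm making $t$ queries then solves Iter with $O(t+1)$ queries to $C$. We may assume that these include its answer $v$ and the node $C(v)$.

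We use the standard adversary for Iter (cf. [4]). When the least unqueried node is queried, map it to the next unqueried node. Map any other new query to itself. While fewer than $K$ nodes have been queried, this rule is well defined and consistent with $C(0)>0$. No node is mapped downward. If $C(v)>v$, then $C(v)$ remains the least unqueried node until it is queried, and it is then mapped upward. So the answer is not a solution. Hence $t=\Omega(K)$. ∎

## 5 Conclusion

Theorems 1 and 2 show that SOSP is PLS-complete, both in each fixed dimension $d\ge2$ and when $d$ is part of the input. The same holds for Hessian-FOSP, which reduces to SOSP.

The exclusion of stationary points did not depend on the degree of $s$. Taking $s'$ proportional to $t^k(1-t)^k$ therefore proves Theorem 3, with other constants, for functions with Lipschitz derivatives up to any fixed order $k$. We have not treated the constrained problems of [7], and it would be interesting to know whether the same device shortens those proofs.

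## A The Violation Version of the Problem

In the violation version of SOSP [8, Appendix H], nothing is promised about the machines, and $f$, $\nabla f$ and $\nabla^2f$ denote their outputs. We read the last as a symmetric matrix. One may also return a point with $|f(x)|>B$, or a pair of points showing that smoothness fails or that a derivative is computed incorrectly. Following the convention of [3] for gradients, a pair that violates (1) or (2) is such a certificate.

Hardness carries over, because the instances of Section 4 have no violations.

For membership, replace $L$ by $d(L+\rho)$ in the definition of $Z$. The maps $N$ and $P$ take polynomial time whether or not the promise holds. At a solution $x=\gamma a$, Section 3 used the promise only through three facts:

1. $|f|\le B$ at $0$ and at $x$.
2. Inequality (1) holds at $x$ for the steps $\pm\gamma e_i$, and (2) holds for the steps $\pm\gamma z$.
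3. The eigenvalues of $H=\nabla^2f(x)$ are bounded in absolute value. With the new $Z$, the bound $d(L+\rho)$ suffices.

The first two facts can be tested directly. For the third, test (1) and (2) at $x$ for the steps $u_\pm=(e_i\pm e_j)/2$, for all $i,j$. If they hold, then $|u_\pm^\top Hu_\pm|\le(L+\rho)\|u_\pm\|^2$. Since $\|u_+\|^2+\|u_-\|^2=1$,

$$|H_{ij}|=|u_+^\top Hu_+-u_-^\top Hu_-|\le L+\rho,$$

which gives the third fact.

There are $O(d^2)$ tests, and after squaring each is a comparison of rationals. A failed test yields a violation. If none fails, $x$ is an $\varepsilon$-SOSP. So the violation version is PLS-complete as well. ∎
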